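# Global Pressure Feedback Control of Stall and Surge Beyond the Peak for the Viscous Moore–Greitzer Equation with a Small Generic Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an axisymmetric compressor the linearized stall modes can be neither driven by the throttle nor seen in the plenum pressure. Throttle control has therefore been aimed at the peak of the characteristic and the points to its right. We show that, in the viscous Moore–Greitzer partial differential equation, this limit is due to exact symmetry. Take any smooth characteristic whose slope is uniformly negative at large forward and reversed flow, and any compact range of mass flows. For an open and dense set of small, known circumferential variations of the local characteristic, every steady state in that range can be made globally asymptotically stable, including those in the stall region. The controller is finite dimensional and time invariant, moves only the throttle, and measures only the plenum pressure. The main step is to prove that, generically, no unsteady motion has the mass flow and pressure of a steady state. We also show that the result fails without asymmetry or without viscosity. In the stall region, certain perturbations of the order of the asymmetry force an excursion of fixed size under any controller.

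## 1. Introduction and Problem Description

When the flow through an axial compressor falls below the peak of its characteristic, steady operation gives way to rotating stall, a wave of low flow traveling around the annulus, or to surge, an oscillation of the whole system. Moore and Greitzer [2] described both by a partial differential equation (PDE), whose one-harmonic truncation is the three-state model MG3. Active control has pursued two goals: to operate past the peak, and to use little hardware.

Earlier work falls into three groups.

1) *Throttle control of MG3.* This includes bifurcation control [3] and feedback of flow and pressure [4]. Maggiore and Passino [1] asked whether pressure alone is enough. They stabilized the peak on a region that avoids the set where MG3 loses observability. Arcak and Kokotović [5] obtained a global result for the same model.

2) *Throttle control of the PDE.* Banaszuk, Hauksson and Mezić [6] globally stabilized the equilibria to the right of the peak by state feedback. To the left of the peak they obtained confinement, not convergence. Birnir and Hauksson [7] studied recovery from stall in the viscous model.

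3) *Range extension with arrays.* Experiments have gone past the natural stall point using rings of sensors and actuators [8], also in the presence of inlet distortion [10, 11].

The first two groups face a real obstruction: in the axisymmetric model, no throttle input stabilizes an equilibrium that has an unstable stall mode. An actual compressor, however, is never exactly axisymmetric. We prove that a generic small asymmetry, if it is known, removes the obstruction in the viscous PDE. The actuator and sensor of [1] then suffice to stabilize globally every steady state in a prescribed compact range of flows (Theorem 3). We know of no earlier global stabilization result for the stall region that uses the throttle alone, even with full state feedback.

Several ingredients have precedents. Asymmetry is known to couple the circumferential harmonics [9, 10, 12]. The link between symmetry and loss of linear controllability is discussed in [13], and Boulard [14] shows that one spatially uniform input stabilizes the heat equation on a generic domain. Opening the throttle and then returning along the characteristic is the strategy of [7], and slow motion along stabilized steady states is the method of Coron and Trélat [15]. A global output feedback result also requires that no large nonlinear motion can hide from the sensor. We prove this in Theorem 2, using a spectral gap estimate from the theory of inertial manifolds [18] and a dimension count in the spirit of generic observability [16, 17]. Unlike in [16, 17], the sensor here is fixed and only the plant is perturbed.

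Let $u(t,\theta)$ be the axial flow at the angle $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$, let $\langle\cdot\rangle$ denote the mean over $\mathbb T$, and let $\Psi$ be the plenum pressure rise. The model is

$$
\begin{aligned}
Ku_t&=\nu u_{\theta\theta}-cu_\theta+f(\theta,u)-\Psi,\qquad f(\theta,u)=\Psi_C(u)+\delta(\theta,u),\\
\beta^2\dot\Psi&=\langle u\rangle-\Phi_T .
\end{aligned}\tag{1}
$$

See [7, 22] for the case $\delta=0$. Here $\langle u\rangle$ is the mass flow, $\Phi_T$ is the throttle flow, and $\Psi_C$ is the nominal characteristic. The inertia operator is given by

$$Ke^{in\theta}=k_ne^{in\theta},\qquad k_0=l_c,\qquad k_n=\mu+m/|n|\quad(n\ne0).$$

The constants $l_c,\mu,\beta,c,\nu$ are positive and $m\ge0$. The *asymmetry* $\delta$ represents a steady variation of the local characteristic, such as uneven tip clearance produces [12]. It belongs to the Banach space $\mathcal D$ of $C^4$ functions on $\mathbb T\times\mathbb R$ with bounded derivatives of orders $0$ to $4$. We fix a range of flows $I=[\Phi_-,\Phi_+]$ and assume the following.

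**A1.** $\Psi_C$ is smooth and $\limsup_{|u|\to\infty}\Psi_C'(u)<0$.

**A2.** $\Psi_C'(\Phi_+)<0$, and $\Psi_C(u)\neq\Psi_C(\Phi_+)$ for $u\neq\Phi_+$.

Under A1 every large $\Phi_+$ satisfies A2, so the interior of $I$ can contain any prescribed compact set. As in [1], one may regard $\Phi_T$ as the input. We also treat a valve, under an additional assumption.

**A3 (valve only).** $\Phi_T=\Phi_0+\gamma F_T(\Psi)$, with input $\gamma>0$. The function $F_T$ is smooth, $F_T'>0$, $F_T(0)=0$ and $F_T(\pm\infty)=\pm\infty$. Moreover $\Phi_->\Phi_0$, and $\Psi_C>0$ on $I$.

For the cubic $\Psi_C=\Psi_{C_0}+1+\frac32u-\frac12u^3$ of [1], A2 holds whenever $\Phi_+>2$. If $\Phi_0=-1$ and $\Psi_{C_0}>0$, then A3 allows any $\Phi_->-1$ with $\Phi_+$ slightly above $2$. Every point of the positive-slope interval $(-1,1)$ is thus covered, including the point $0$ at which MG3 is unobservable.

The state space is $X=H^1(\mathbb T)\times\mathbb R$, and only $\Psi$ is measured. Given $\Phi^e\in(\Phi_-,\Phi_+)$, the objective is to stabilize the steady state with mass flow $\Phi^e$.

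We write $\|w\|^2=\langle|w|^2\rangle$, $\Pi w=w-\langle w\rangle$, and

$$\Lambda=K^{-1}(\nu\partial_\theta^2-c\partial_\theta),\qquad D_n(\alpha)=\nu n^2+icn-\Psi_C'(\alpha).$$

Since $c>0$, we have $D_n\neq0$ for $n\ne0$. The multiplier $\Lambda$ has compact resolvent and generates an analytic semigroup on each $H^s$. The maps $(\delta,u)\mapsto f(\cdot,u)$ and $(\delta,u)\mapsto f_u(\cdot,u)$ from $\mathcal D\times H^1$ to $H^1$ are $C^2$ and $C^1$, respectively. The closed loops below therefore have unique solutions, classical for $t>0$, which continue as long as they stay bounded [19, Ch. 3].

We let $\mathcal U=\{\|\delta\|_{\mathcal D}<\varepsilon_0\}$, where $\varepsilon_0$ is decreased finitely many times in Section 2. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

## 2. Steady States and Linearization

**Lemma 1.** *For small $\varepsilon_0$, each $\delta\in\mathcal U$ and $\alpha\in I$ determine exactly one steady state $(u_\alpha,\Psi_\alpha)$ of (1) with $\langle u_\alpha\rangle=\Phi_T=\alpha$. It is a $C^2$ function of $(\alpha,\delta)$ with values in $X$, and $\|u_\alpha-\alpha\|_{H^1}\le C\|\delta\|_{\mathcal D}$. There is an interval $I_+=[\Phi_1,\Phi_+]$, with $\Phi_-<\Phi_1<\Phi_+$, such that*

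$$w\,[f(\theta,u_\alpha+w)-f(\theta,u_\alpha)]\le-\kappa w^2\qquad(\alpha\in I_+,\ w\in\mathbb R,\ \theta\in\mathbb T).\tag{2}$$

*Proof.* Multiply the steady equation by $u_\theta$ and average. This gives $c\|u_\theta\|^2=\langle\delta(\cdot,u)u_\theta\rangle$, so every steady state satisfies $\|u_\theta\|\le\|\delta\|_{\mathcal D}/c$.

For $g=u-\alpha$, the steady equation is equivalent to

$$g+(\nu\partial_\theta^2-c\partial_\theta)^{-1}\Pi f(\cdot,\alpha+g)=0,\qquad \Psi=\langle f(\cdot,\alpha+g)\rangle .$$

At $(g,\delta)=(0,0)$, the derivative of the first equation in $g$ has symbol $D_n(\alpha)/(\nu n^2+icn)$, $n\ne0$. This symbol never vanishes and tends to $1$. The implicit function theorem, applied along the compact interval $I$, gives existence, smoothness and uniqueness among small $g$. The bound on $u_\theta$ excludes all other solutions.

By A1 and A2, all secant slopes of $\Psi_C$ with one endpoint near $\Phi_+$ are at most $-2\kappa$. Since $u_\alpha-\alpha$ and $\delta_u$ are uniformly $O(\varepsilon_0)$, (2) follows. ∎

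To handle both actuators at once, we put $\Phi_T=\Theta(\alpha,\Psi,v)$, with new inputs $\alpha\in I$ and $|v|\le v_0$. When $\Phi_T$ is the input, we take $\Theta=\alpha+v+\Psi-\Psi_\alpha$ and $v_0=1$. For the valve we take

$$\Theta=\Phi_0+\gamma F_T(\Psi),\qquad \gamma=\frac{\alpha-\Phi_0+v}{F_T(\Psi_\alpha)},\qquad v_0=\frac{\Phi_--\Phi_0}{2}.\tag{3}$$

For small $\varepsilon_0$, this $\gamma$ lies in a fixed compact subset of $(0,\infty)$. In both cases

$$\Theta(\alpha,\Psi_\alpha,v)=\alpha+v,\qquad \Theta_\Psi>0,\qquad \Psi\Theta\ge|\Psi|-C.\tag{4}$$

We will use the energy $\mathcal E(w,p)=\frac12\langle wKw\rangle+\frac12\beta^2p^2$.

**Lemma 2.** *There is a constant $R$ such that the following holds for all $\delta\in\mathcal U$ and all continuous inputs $\alpha(t)\in I$, $|v(t)|\le v_0$. Every solution is bounded in $X$ in forward time and eventually satisfies*

$$\|u\|_{H^{11/4}}+\|u_t\|_{H^{3/4}}+|\Psi|+|\dot\Psi|\le R.\tag{5}$$

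*A solution that is defined and bounded on all of $\mathbb R$ satisfies (5) at all times, and its derivative $u_t$ is continuous in $(t,\theta)$.*

*Proof.* By A1, $uf\le C-\kappa u^2$, $f_u\le C$ and $|f_\theta|\le C$. Hence

$$\tfrac{d}{dt}\mathcal E(u,\Psi)=-\nu\|u_\theta\|^2+\langle uf\rangle-\Psi\Theta\le C-\kappa\|u\|^2-|\Psi|.$$

For $\mathcal E_1=\frac12\langle u_\theta Ku_\theta\rangle$, the inequality $\|u_\theta\|^2\le\|u\|\,\|u_{\theta\theta}\|$ gives

$$\dot{\mathcal E}_1\le-\nu\|u_{\theta\theta}\|^2+C\|u_\theta\|^2+C\le-\mathcal E_1+C(1+\|u\|^2).$$

Solutions therefore enter a fixed ball of $X$ and stay there, after a time that is uniform on bounded sets of initial data.

Variation of constants over a unit interval, with $\|e^{t\Lambda}\|_{H^1\to H^{11/4}}\le Ct^{-7/8}$, then bounds $u$ in $H^{11/4}$. The equations bound the time derivatives. Since the entry time is uniform, solutions bounded on $\mathbb R$ always satisfy (5). By interpolation they are continuous in $H^s$ for $5/2<s<11/4$, so $u_t$ is jointly continuous. ∎

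Set $x=(w,p)=(u-u_\alpha,\Psi-\Psi_\alpha)$, $q=f_u(\cdot,u_\alpha)$ and $\kappa_\alpha=\Theta_\Psi(\alpha,\Psi_\alpha,0)>0$. For constant $\alpha$, the linearized system is $\dot x=\mathcal A_\alpha x+\mathcal Bv$ with output $\mathcal Cx=p$, where

$$\mathcal A_\alpha(w,p)=\big(\Lambda w+K^{-1}(qw-p),\ \beta^{-2}(\langle w\rangle-\kappa_\alpha p)\big),\qquad \mathcal Bv=(0,-\beta^{-2}v).$$

**Theorem 1.** *For small $\varepsilon_0$ there is an open dense set $\mathcal G_1\subset\mathcal U$ such that, for $\delta\in\mathcal G_1$, the system $(\mathcal A_\alpha,\mathcal B,\mathcal C)$ is exponentially stabilizable and detectable at every $\alpha\in I$.*

*Proof.* Consider $S=\Lambda+K^{-1}\Pi(q\,\cdot)$ on complex $H^1$ functions of mean zero. At $\delta=0$ it is normal, with eigenvalues $-D_n/k_n$ and eigenfunctions $e^{in\theta}$, $n\ne0$. The imaginary parts $-cn/k_n$ are separated by at least $c/k_1$.

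The asymmetry changes $S$ by a bounded operator of norm $O(\varepsilon_0)$. For small $\varepsilon_0$, the spectrum thus consists of simple eigenvalues, one within $O(\varepsilon_0)$ of each $-D_n/k_n$. There is an $n_0$, independent of $(\alpha,\delta)$, such that those with $|n|>n_0$ have negative real part. For $1\le|n|\le n_0$, let $Q_n$ be the rank-one spectral projection and define

$$b_n=\langle e^{-in\theta}\,Q_nK^{-1}\Pi q\rangle,\qquad o_n=\langle(\Pi q)\,Q_ne^{in\theta}\rangle.$$

These are $C^1$ functions of $(\alpha,\delta)$, and replacing $n$ by $-n$ conjugates them. Let $\mathcal G_1$ be the open set of $\delta$ for which none of them vanishes on $I$.

The operator $\mathcal A_\alpha$ generates an analytic semigroup and has compact resolvent. It therefore suffices to apply the Hautus test to its finitely many eigenvalues $z$ with $\operatorname{Re}z\ge0$ [20, §5.2]. Let $\delta\in\mathcal G_1$.

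Suppose that $\mathcal A_\alpha(w,0)=z(w,0)$. The second component gives $\langle w\rangle=0$. The first then gives $\langle qw\rangle=0$ and $Sw=zw$. Thus $w$ is a multiple of some $Q_ne^{in\theta}$, and $o_n\ne0$ forces $w=0$. This proves detectability.

Suppose next that $\ell(w,p)=\ell_0(\Pi w)+\ell_1\langle w\rangle+\ell_2p$ satisfies $\ell\mathcal A_\alpha=z\ell$ and $\ell\mathcal B=0$. Then $\ell_2=0$, and evaluation at $(0,1)$ gives $\ell_1=0$. Evaluation at $(1,0)$ gives $\ell_0(K^{-1}\Pi q)=0$, while evaluation on functions of mean zero gives $\ell_0S=z\ell_0$. Thus $\ell_0$ is a multiple of some $\langle e^{-in\theta}Q_n\,\cdot\rangle$, and $b_n\ne0$ forces $\ell_0=0$. This proves stabilizability.

It remains to prove density. Fix $n$. For $\lambda\in\mathbb C$ let

$$\varphi_\lambda(\theta,u)=2\operatorname{Re}\big(\lambda\,uD_n(u)e^{in\theta}\big),$$

multiplied by a fixed cutoff in $u$ that equals $1$ near $I$. Differentiate at $\delta=0$ in the direction $\varphi_\lambda$. The derivative of $u_\alpha$ is $2\operatorname{Re}(\lambda\alpha e^{in\theta})$. Since $D_n'=-\Psi_C''$, the derivative of $q$ is

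$$2\operatorname{Re}\big(\lambda e^{in\theta}[\alpha\Psi_C''+D_n+\alpha D_n']\big)=2\operatorname{Re}\big(\lambda D_n(\alpha)e^{in\theta}\big).$$

Because $\Pi q=0$ at $\delta=0$, the derivatives of $b_n$ and $o_n$ are $\lambda D_n/k_n$ and $\overline{\lambda D_n}$. Both are invertible real-linear functions of $\lambda$. After decreasing $\varepsilon_0$, the corresponding derivatives are invertible throughout $I\times\mathcal U$.

For any $\delta\in\mathcal U$, the zero set of $(\alpha,\lambda)\mapsto b_n(\alpha,\delta+\varphi_\lambda)$ is therefore a countable union of $C^1$ arcs. Its projection on the $\lambda$-plane has measure zero. The same holds for $o_n$. Each of the finitely many conditions defining $\mathcal G_1$ is thus open and dense. ∎

**Remark 1.** For a pure inlet distortion $\delta=\epsilon\,h(\theta)$, the same computation gives $b_n=\epsilon\Psi_C''(\alpha)\hat h_n/(k_nD_n)+o(\epsilon)$, and similarly for $o_n$. At a point with $\Psi_C''(\alpha)\neq0$, the linearization is therefore stabilizable and detectable for small $\epsilon\ne0$ if $\hat h_1,\dots,\hat h_{n_0}$ are nonzero. The next section uses perturbations that also depend on $u$, so we make no global claim within the class of pure inlet distortions.

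## 3. Nonlinear Detectability

A *hidden motion* of $\delta$ is a solution $u$ of the first equation in (1), defined and bounded in $H^1$ for all $t\in\mathbb R$, such that for some $\alpha\in I$

$$\Psi\equiv\Psi_\alpha,\qquad\langle u\rangle\equiv\alpha,\qquad u\not\equiv u_\alpha .$$

It solves the full system with constant $\alpha$ and $v=0$, so Lemma 2 applies to it. A controller at rest cannot distinguish it from the steady state. A single hidden motion therefore rules out global stabilization of that steady state by pressure feedback.

**Theorem 2.** *The set $\mathcal G$ of those $\delta\in\mathcal G_1$ that have no hidden motion is open and dense in $\mathcal U$.*

*Proof.* Fix $\delta_0\in\mathcal G_1$.

*Step 1: compactness and openness.* For a hidden motion, $x=(u-u_\alpha,0)$ satisfies $\mathcal Cx=0$. For any $L\in X$ we can therefore write

$$\dot x=(\mathcal A_\alpha-L\mathcal C)x+O(\|x\|_X^2).$$

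Choose $L$ so that the linear part is exponentially stable. Variation of constants from $-\infty$ gives $\sup_t\|x\|_X\le C\sup_t\|x\|_X^2$.

Exponential stability persists under small bounded perturbations, and $I$ is compact. Hence there is an $r_0>0$ such that, for $\delta$ near $\delta_0$, every hidden motion has a time translate satisfying

$$\|u(0)-u_\alpha\|_{H^1}\ge r_0 .$$

Call such a translate *normalized*.

By (5) and the Arzelà–Ascoli theorem, if $\delta_j\to\delta$, then any sequence of normalized hidden motions of the $\delta_j$ has a subsequence that converges in $C_{\rm loc}(\mathbb R;H^1)$. The limit is a normalized hidden motion of $\delta$. In particular, $\mathcal G$ is open.

*Step 2: comparison of two hidden motions.* Let $u_1,u_2$ be hidden motions of $\delta_1,\delta_2\in\mathcal U$, possibly with different mass flows. Put $f_i=\Psi_C+\delta_i$ and

$$w=u_1-u_2,\qquad\Delta=\sup|\delta_1-\delta_2|,\qquad \tilde q=\int_0^1\partial_uf_2(\cdot,u_2+sw)\,ds .$$

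Since $\langle w\rangle$ is constant,

$$w_t=\Lambda w+h,\qquad h=K^{-1}\Pi\big[\tilde qw+(\delta_1-\delta_2)(\cdot,u_1)\big].$$

By (5), $\|h\|\le C_0(\|w\|+\Delta)$, with $C_0$ uniform over $\mathcal U$.

The decay rates $\sigma_n=\nu n^2/k_n$ satisfy $\sigma_{n+1}-\sigma_n\ge\nu(2n+1)/k_1$ for $n\ge1$. Choose $N$ with $\sigma_{N+1}-\sigma_N\ge8C_0$. Let $\bar\sigma$ be the midpoint of this gap, and let $P_N$ project on the harmonics $|n|\le N$. For $t\le0$,

$$w(t)=e^{t\Lambda}P_Nw(0)-\int_t^0e^{(t-s)\Lambda}P_Nh\,ds+\int_{-\infty}^te^{(t-s)\Lambda}(1-P_N)h\,ds .$$

The number $W=\sup_{t\le0}e^{\bar\sigma t}\|w(t)\|$ is finite, and $\|h(s)\|\le C_0e^{-\bar\sigma s}(W+\Delta)$ for $s\le0$. After multiplication by $e^{\bar\sigma t}$, each integral has norm at most $(W+\Delta)/4$. Thus $W\le2\|P_Nw(0)\|+\Delta$. Translating time and applying Gronwall's inequality, we obtain for every $t_0$

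$$\|w(t)\|\le C\big(\|P_Nw(t_0)\|+\Delta\big),\qquad t_0\le t\le t_0+1.\tag{6}$$

By (5), $\tilde q$ is bounded in $H^2$ and $\tilde q_t$ is bounded in $L^2$. With $\Lambda^*$ the $L^2$ adjoint, it follows that

$$\Big|\frac d{dt}\langle\tilde qw\rangle\Big|=\big|\langle(\tilde q_t+\Lambda^*\tilde q)w\rangle+\langle\tilde qh\rangle\big|\le C(\|w\|+\Delta).$$

Averaging (1) shows that each $\langle f_i(\cdot,u_i(t))\rangle$ is constant in time. Their difference is $\langle\tilde qw\rangle+J(t)$, where

$$J(t)=\langle(\delta_1-\delta_2)(\cdot,u_1(t))\rangle.$$

Together with (6), this yields

$$|J(t)-J(t_0)|\le C_1(t-t_0)\big(\|P_Nw(t_0)\|+\Delta\big),\qquad t_0\le t\le t_0+1.\tag{7}$$

The constants $N$ and $C_1$ are uniform over $\mathcal U$. Only the supremum norm of $\delta_1-\delta_2$ appears on the right, which allows us to use sharply localized perturbations.

*Step 3: removal near one motion.* Let $u_*$ be a normalized hidden motion of $\delta_0$. By Lemma 1 it is not steady. Hence $\partial_tu_*\neq0$ on some rectangle $[t_0,t_0+\tau]\times\Gamma$, where $\Gamma$ is a closed arc. Choose a smooth $\zeta(\theta)\in[0,1]$ supported in $\Gamma$ with $\langle\zeta\rangle>0$. Then decrease $\tau\le1$ until $C_1\tau\le\langle\zeta\rangle/2$.

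Let $k=2N+2$ and $t_j=t_0+j\tau/k$. The graphs of $u_*(t_j,\cdot)$ over $\Gamma$, for $j=0,\dots,k$, are disjoint compact subsets of $\mathbb T\times\mathbb R$. Choose smooth functions $\zeta_j(\theta,u)\in[0,1]$ with disjoint compact supports, such that $\zeta_j=1$ near the $j$-th graph. Put $\varphi_j=\zeta\zeta_j$. For all $u$ in a closed neighborhood $\mathcal N$ of $u_*$ in $C_{\rm loc}(\mathbb R;H^1)$,

$$\langle\varphi_j(\cdot,u(t_i))\rangle=\begin{cases}\langle\zeta\rangle,&i=j,\\0,&i\ne j.\end{cases}$$

Suppose that in Step 2 we have $u_1,u_2\in\mathcal N$ and $\delta_1-\delta_2=\sum_{j=1}^k\lambda_j\varphi_j$. Then $J(t_0)=0$, $J(t_j)=\lambda_j\langle\zeta\rangle$ and $\Delta\le|\lambda|_\infty$. Inequality (7) gives $|\lambda|_\infty\le\frac12(\|P_Nw(t_0)\|+|\lambda|_\infty)$, that is,

$$|\lambda|_\infty\le\|P_Nu_1(t_0)-P_Nu_2(t_0)\|.\tag{8}$$

Now fix any $\delta\in\mathcal D$. Consider all pairs $(P_Nu(t_0),\lambda)$ such that $\delta+\sum\lambda_j\varphi_j$ lies in $\mathcal U$ and has a hidden motion $u\in\mathcal N$. By (8), these pairs form the graph of a Lipschitz map from a subset of $\mathbb R^{2N+1}$ into $\mathbb R^{2N+2}$. The values of $\lambda$ that occur therefore form a set of Lebesgue measure zero.

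*Step 4: density.* By Step 1, the normalized hidden motions of $\delta_0$ form a compact set. Cover it by the interiors of finitely many neighborhoods $\mathcal N_i$ from Step 3, with associated functions $\varphi_{ij}$. Again by Step 1, these neighborhoods contain all normalized hidden motions of every $\delta$ sufficiently near $\delta_0$.

Consider $\delta_0+\sum_{i,j}\lambda_{ij}\varphi_{ij}$, with $(\lambda_{ij})$ in a small closed cube about the origin. For each $i$, the parameters that admit a normalized hidden motion in $\mathcal N_i$ form a closed set, by Step 1. Its sections in the variables $\lambda_{i1},\dots,\lambda_{ik}$ have measure zero, by Step 3. Fubini's theorem shows that the set itself has measure zero.

Almost every point of the cube thus gives an element of $\mathcal G$. Hence $\mathcal G$ is dense in $\mathcal G_1$, and so in $\mathcal U$. ∎

## 4. Output Feedback Design

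From now on $\delta\in\mathcal G$ is fixed. We first construct local compensators that vary smoothly with $\alpha$ and switch off on $I_+$. For an integer $n_1$, let $X_1\subset X$ consist of the pairs $(w,p)$ in which $w$ has only harmonics $|n|\le n_1$. Let $P$ be the orthogonal projection on $X_1$.

**Lemma 3.** *For large $n_1$ there are $C^1$ families $F_\alpha\in X_1^*$ and $L_\alpha\in X_1$, vanishing for $\alpha\in I_+$, such that*

$$\dot x=\mathcal A_\alpha x+\mathcal BF_\alpha\xi,\qquad\dot\xi=M_\alpha\xi+L_\alpha\mathcal Cx,\qquad M_\alpha=P\mathcal A_\alpha+\mathcal BF_\alpha-L_\alpha\mathcal C,\tag{9}$$

*is exponentially stable on $X\times X_1$, uniformly in $\alpha\in I$.*

*Proof.* For $\alpha\in I_+$, (2) gives $q\le-\kappa$. Along $\dot x=\mathcal A_\alpha x$ we then have

$$\dot{\mathcal E}\le-\kappa\|w\|^2-\kappa_\alpha p^2.\tag{10}$$

All eigenvalues have negative real part, so $\mathcal A_\alpha$ is exponentially stable for these $\alpha$.

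Choose a smooth $\chi\ge0$ on $I$ whose zero set is $I_+$, and consider the Riccati equation

$$\mathcal A_\alpha^*Z+Z\mathcal A_\alpha-Z\mathcal B\mathcal B^*Z+\chi(\alpha)\,\mathrm{Id}=0.$$

It has a bounded self-adjoint solution $Z_\alpha$ for which $\mathcal A_\alpha-\mathcal B\mathcal B^*Z_\alpha$ is exponentially stable. Where $\chi>0$ this follows from stabilizability [20, §6.2], and on $I_+$ we take $Z_\alpha=0$. Such a solution is unique. Indeed, the difference $Y$ of two of them solves $A_1^*Y+YA_2=0$ with $A_1,A_2$ exponentially stable, so $Y=0$.

To prove that $Z_\alpha$ is $C^1$, fix $\alpha_0$ and put $A_c=\mathcal A_{\alpha_0}-\mathcal B\mathcal B^*Z_{\alpha_0}$. The operator $E=\mathcal A_\alpha-\mathcal A_{\alpha_0}$ is bounded and $C^1$ in $\alpha$. With $Z=Z_{\alpha_0}+Y$, the Riccati equation becomes

$$Y=\int_0^\infty e^{tA_c^*}\big[E^*Z+ZE-Y\mathcal B\mathcal B^*Y+(\chi(\alpha)-\chi(\alpha_0))\,\mathrm{Id}\big]e^{tA_c}\,dt .$$

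The right side has zero derivative in $Y$ at $(\alpha_0,0)$. The implicit function theorem gives a $C^1$ solution, which is stabilizing near $\alpha_0$ and hence equals $Z_\alpha$.

Set $\tilde F_\alpha=-\mathcal B^*Z_\alpha$. The dual construction gives a $C^1$ family $\tilde L_\alpha$, zero on $I_+$, with $\mathcal A_\alpha-\tilde L_\alpha\mathcal C$ exponentially stable. By the linear separation principle,

$$\mathbf A_\alpha=\begin{pmatrix}\mathcal A_\alpha&\mathcal B\tilde F_\alpha\\ \tilde L_\alpha\mathcal C&\mathcal A_\alpha+\mathcal B\tilde F_\alpha-\tilde L_\alpha\mathcal C\end{pmatrix}$$

is exponentially stable on $X\times X$.

We now truncate the observer, in the manner of [21]. Write $\mathbf A_\alpha=\mathbf A_*+\mathbf E_\alpha$, where $\mathbf A_*=\operatorname{diag}(\Lambda,0,\Lambda,0)$ and $\mathbf E_\alpha$ is bounded. Let $\mathbf P=\operatorname{diag}(\mathrm{Id},P)$. As $n_1\to\infty$, $\mathbf P$ tends strongly to the identity. Since $(1-\mathbf A_*)^{-1}$ is compact,

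$$\sup_{\alpha\in I}\|(\mathbf P\mathbf E_\alpha\mathbf P-\mathbf E_\alpha)(1-\mathbf A_*)^{-1}\|\to0 .$$

By analyticity and stability, $(1-\mathbf A_*)(z-\mathbf A_\alpha)^{-1}$ is bounded uniformly for $\operatorname{Re}z\ge0$ and $\alpha\in I$. A Neumann series shows that, for large $n_1$, the operator $\mathbf A_*+\mathbf P\mathbf E_\alpha\mathbf P$ has no spectrum in $\operatorname{Re}z\ge0$. Its analytic semigroup is thus exponentially stable.

Its restriction to the invariant subspace $X\times X_1$ is (9), with $F_\alpha=\tilde F_\alpha|_{X_1}$ and $L_\alpha=P\tilde L_\alpha$. Uniformity follows from the compactness of $I$. ∎

Choose a recovery flow $\Phi^r>\Phi^e$ in the interior of $I_+$. Let $\mathrm{sat}:\mathbb R\to I$ be smooth and equal to the identity near $[\Phi^e,\Phi^r]$, with compactly supported derivative. Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

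The controller has state $(\xi,a)\in X_1\times\mathbb R$. With

$$\alpha=\mathrm{sat}(a),\qquad p=\Psi-\Psi_\alpha,\qquad y=p^2+|\xi|^2,$$

it is given by

$$
\begin{aligned}
\Phi_T&=\Theta(\alpha,\Psi,v),\qquad v=\omega(|\xi|^2/d^2)\,F_\alpha\xi,\\
\dot\xi&=-\xi+\omega(y/d^2)\,(\xi+M_\alpha\xi+L_\alpha p),\\
\dot a&=\eta\,[1-\omega(y/\vartheta)]\,(\Phi^r-a)-\eta^2(a-\Phi^e).
\end{aligned}\tag{11}
$$

The design parameters are $d,\vartheta,\eta\in(0,1]$. A persistent error moves the set point $\alpha$ toward $\Phi^r$. In the absence of error, $\alpha$ returns more slowly to $\Phi^e$.

**Theorem 3.** *Assume A1 and A2, and also A3 if the input is the valve. Let $\delta$ belong to the open dense subset $\mathcal G$ of $\mathcal U$, and let $\Phi^e\in(\Phi_-,\Phi_+)$. For every sufficiently small $d$ there is a $\vartheta>0$ such that, for all sufficiently small $\eta$, the equilibrium*

$$(u,\Psi,\xi,a)=(u_{\Phi^e},\Psi_{\Phi^e},0,\Phi^e)$$

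*of the closed loop (1), (11) is locally exponentially stable, and its domain of attraction is all of $X\times X_1\times\mathbb R$.*

*For the valve, along every solution $\gamma$ stays in a fixed compact subset of $(0,\infty)$ and $|\dot\gamma|\le C(d+\eta)$, with $C$ independent of the design parameters. Any prescribed positive rate limit can thus be met.*

*Proof.* We have $|v|\le Cd$ and $|\dot\alpha|\le C\eta$. Take $d$ small enough that $|v|\le v_0$. On the support of $v$ we have $|\xi|\le\sqrt2\,d$, $|\dot\xi|\le Cd$, $|\partial_\xi v|\le C$ and $|\partial_\alpha v|\le Cd$. Hence $|\dot v|\le Cd$, and (3) gives the assertions about $\gamma$.

When $|\xi|\ge\sqrt2\,d$, we have $\dot\xi=-\xi$. The distance from $a$ to $[\Phi^e,\Phi^r]$ decays at rate at least $\eta^2$. Together with Lemma 2, this shows that every solution exists for all $t\ge0$. For large $t$ it satisfies (5), $|\xi|\le\sqrt2\,d$ and $\alpha=a$.

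Fix $d$, and let $\mathbf e=(u-u_\alpha,p,\xi)\in X\times X_1$, so that $y\le|\mathbf e|^2$. All constants below are independent of $\eta$ and of the solution.

*Step 1: small errors stay small.* For $|\mathbf e|\le d$, the cutoffs in the first two lines of (11) equal $1$. Then $\mathbf e$ satisfies (9) with parameter $\alpha(t)$, up to a term $O(|\mathbf e|^2+|\dot\alpha|)$.

Choose $T_0$ so that the flow of (9) over time $T_0$ has norm at most $1/4$ for every constant $\alpha$. Over an interval of length $T_0$, the generator changes by a bounded operator of norm $O(\eta)$. By Gronwall's inequality there is an $r>0$ such that, for small $\eta$, the condition $|\mathbf e(t)|\le r$ implies

$$\sup_{[t,t+T_0]}|\mathbf e|\le C|\mathbf e(t)|+C\int_t^{t+T_0}|\dot\alpha|,\qquad|\mathbf e(t+T_0)|\le\tfrac12|\mathbf e(t)|+C\int_t^{t+T_0}|\dot\alpha|\le r .$$

By iteration, $|\mathbf e(t_0)|\le r$ implies

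$$|\mathbf e(t)|\le Ce^{-\kappa(t-t_0)}|\mathbf e(t_0)|+C\int_{t_0}^te^{-\kappa(t-s)}|\dot\alpha(s)|\,ds,\qquad t\ge t_0.\tag{12}$$

None of these constants depends on $\vartheta$.

*Step 2: large errors are detected.* We claim that there are $T,\vartheta,\eta_1>0$ with the following property. If $\eta\le\eta_1$, and both (5) and $y\le3\vartheta$ hold on $[t-T,t+T]$, then $|\mathbf e(t)|\le r$.

Otherwise, take counterexamples with $T=j$, $\vartheta=1/j$ and $\eta\le1/j$, and translate $t$ to $0$. By (5), a subsequence converges locally uniformly in $X$ to a solution that is bounded on $\mathbb R$. In the limit $\alpha$ is constant, $\Psi\equiv\Psi_\alpha$ and $v\equiv0$. The plenum equation and (4) give $\langle u\rangle\equiv\alpha$, while $\|u(0)-u_\alpha\|_{H^1}\ge r$. This is a hidden motion, contrary to $\delta\in\mathcal G$. We fix $T$ and $\vartheta$ accordingly.

*Step 3: the error becomes small.* Suppose that $|\mathbf e(t)|>r$ for all $t\ge0$. By Step 2, every sufficiently late interval of length $2T$ contains a time at which $y>3\vartheta$. For large $t$ we have $|\dot y|\le C$, so $y\ge2\vartheta$ persists for a further fixed time $\tau>0$.

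The integral of $1-\omega(y/\vartheta)$ over every late interval of length $T_1=2T+\tau$ is therefore at least $\tau$. The last line of (11) gives

$$|\Phi^r-a(t+T_1)|\le e^{-\eta\tau}|\Phi^r-a(t)|+C\eta^2 .$$

Thus $\limsup|\Phi^r-a|\le C\eta$. For small $\eta$, $\alpha$ eventually remains in $I_+$.

From then on $v=0$, and $\dot\xi$ is a convex combination of $-\xi$ and $P\mathcal A_\alpha\xi$. The projection $P$ is also orthogonal for the energy inner product, so (10) gives $\xi\to0$. For $w=u-u_\alpha$, relations (2), (4) and (5) give

$$\tfrac d{dt}\mathcal E(w,p)\le-\kappa\|w\|^2-p\,[\Theta(\alpha,\Psi,0)-\Theta(\alpha,\Psi_\alpha,0)]+C|\dot\alpha|\le-\kappa'\mathcal E(w,p)+C\eta$$

for some $\kappa'>0$. Hence $\limsup\mathcal E\le C\eta$. Interpolation with the $H^2$ bound from (5) gives $\limsup|\mathbf e|\le C\eta^{1/4}$. For small $\eta$ this contradicts $|\mathbf e|>r$.

*Step 4: convergence and stability.* By Step 3, every solution satisfies (12) from some time on. Thus $\limsup|\mathbf e|\le C\eta$. Take $\eta$ so small that $(C\eta)^2<\vartheta$. Then eventually $y<\vartheta$, and

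$$\dot a=-\eta^2(a-\Phi^e).\tag{13}$$

It follows that $a\to\Phi^e$ and $\dot\alpha\to0$ exponentially. By (12), $\mathbf e\to0$. This proves global attraction.

Finally, let $|\mathbf e(0)|+|a(0)-\Phi^e|$ be small. As long as $y<\vartheta$, equation (13) holds. Together with (12), it bounds $|\mathbf e(t)|+|a(t)-\Phi^e|$ by a decaying exponential times a constant multiple of the initial value. In particular $y$ never reaches $\vartheta$. This proves local exponential stability. ∎

**Remark 2.** No restriction is placed on the number of unstable harmonics, on the plenum parameter $\beta$, or on the shape of $\Psi_C$ beyond A1–A3. The observer in (11) needs to be accurate only near the steady states. Elsewhere the pressure is used only to reveal that an error is present.

## 5. Limitations of Throttle Control

The last theorem shows that neither asymmetry nor viscosity can be dropped from Theorem 3, and it gives a price for a small asymmetry. For $\delta=0$, part (i) is the nonlinear form of the classical uncontrollability of stall [3].

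**Theorem 4.** *Let $s=\Psi_C'(\Phi^e)>\nu\ge0$. There are $\rho,\varepsilon_1,C_2>0$ with the following property. For $\|\delta\|_{\mathcal D}<\varepsilon_1$, any $\Psi(0)$, and any locally bounded measurable input $\Phi_T(t)$, the solution of (1) cannot remain in the ball $\|u-\Phi^e\|_{H^1}\le\rho$ for all $t\ge0$ in either of these cases:*

*(i) $\nu>0$ and $u(0)=\Phi^e+A\cos\theta$ with $A>C_2\|\delta\|_{\mathcal D}$;*

*(ii) $\nu=0$ and $u(0)$ belongs to a certain dense subset of $H^1$.*

*Proof.* Suppose that the solution remains in the ball, with $\rho\le1$.

(i) The function $g=\Pi u$ satisfies

$$Kg_t=\nu g_{\theta\theta}-cg_\theta+sg+h,\qquad\|h\|\le C\rho\|g\|+\|\delta\|_{\mathcal D}.$$

Let $g^+$ contain the harmonics with $\nu n^2<s$, and let $g^-=g-g^+$. Let $s_0>0$ be the least value of $s-\nu n^2$ among those harmonics. For $V=\frac12\langle g^+Kg^+\rangle-\frac12\langle g^-Kg^-\rangle$ we have

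$$\dot V\ge s_0\|g^+\|^2-\|g\|\,\|h\|.$$

If $V\ge0$, then $\|g\|\le C\|g^+\|$. For small $\rho$ it follows that

$$\dot V\ge\tfrac12s_0\|g^+\|^2-C\|\delta\|_{\mathcal D}\|g^+\|.$$

Since $V\le\frac12k_1\|g^+\|^2$, we get $\dot V\ge\kappa V$ whenever $\sqrt V$ exceeds a fixed multiple of $\|\delta\|_{\mathcal D}$. As $V(0)=k_1A^2/4$, this holds initially if $C_2$ is large. Then $V$ grows without bound, a contradiction.

(ii) Here solutions are mild solutions in $H^1$. Choose $\rho$ and $\varepsilon_1$ so that $f_u\ge s/2$ on the ball. For $0<b\le1$ put $z=u_\theta(\cdot+b)-u_\theta$. Since $|u(\theta+b)-u(\theta)|\le C\sqrt b$, the function $z$ is a mild $L^2$ solution of

$$Kz_t=-cz_\theta+f_u(\theta,u)z+h,\qquad\|h\|\le C\sqrt b .$$

The group generated by $-cK^{-1}\partial_\theta$ preserves $V=\frac12\langle zKz\rangle$. Therefore

$$\dot V\ge\tfrac s2\|z\|^2-C\sqrt b\,\|z\|.$$

Boundedness of $V$ forces $\|z(0)\|\le C\sqrt b$ for all $b$. The initial flows that obey such a bound with some constant form a linear subspace of $H^1$. This subspace is proper, because it excludes any flow whose derivative has a singularity $|\theta|^{-1/4}$. Its complement is therefore dense. ∎

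**Remark 3.** The steady state lies within $O(\|\delta\|_{\mathcal D})$ of the constant flow $\Phi^e$. By part (i), when $\Psi_C'(\Phi^e)>\nu$, some perturbations of size $O(\|\delta\|_{\mathcal D})$ force an excursion of fixed size under every throttle controller, whatever it measures. The controller (11) recovers from them, but its transient may pass through stall. It also requires knowledge of $\delta$, and we have no explicit test for the absence of hidden motions. Theorem 3 thus establishes that one throttle and one pressure sensor suffice in principle. Whether a deliberate asymmetry of moderate size can give useful margins remains open.
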